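# The Asymptotic Minimax Risk for Clustered Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, under squared error loss, of $n$ normal mean vectors in $d$ dimensions with identity covariance, when the means fall into unknown sets of equal values. The means need not be bounded or separated. For any given set sizes, we show that the minimax risk is a sum of explicit terms, one for each set, up to a factor $1\pm\epsilon$ and a remainder $C_\epsilon n$. This determines the risk asymptotically whenever the risk per observation tends to infinity. One estimator, obtained nonconstructively, attains the same bound without knowing the number or the sizes of the sets. We deduce the asymptotic minimax risk for at most $k$ distinct means as $k\to\infty$, uniformly in $n\ge k$ and $d\ge1$.

*Key words and phrases.* Normal means, product partition models, minimax risk, oracle inequality.

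## 1 Introduction

We observe independent vectors $X_i\sim N(\mu_i,I_d)$, $i=1,\ldots,n$. Let $X$ and $M$ be the $n\times d$ matrices with rows $X_i$ and $\mu_i$. The loss is $\|\hat M-M\|^2=\sum_i\|\hat\mu_i-\mu_i\|^2$. The sets of equal means form a partition $\rho(M)$ of the objects $1,\ldots,n$. A set $S$ in a partition is called a block, and its size is $n_S$. If the partition is known and has $k$ blocks, the minimax risk is $kd$. With no restriction on $M$ it is $nd$.

Crowley (1993, 1997) used product partition models to estimate the means when the partition is unknown and $d=1$. She obtained a Poisson limit for the posterior number of extra blocks when all the means are equal. She also stated that two distant sets of equal means can be treated as separate problems. Behind both results lies the question of how much accuracy is lost by not knowing the partition. We answer it for the worst arrangement of the means, up to a remainder that is negligible when the risk per observation is large.

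For a block with $n_S\ge2$, let $\gamma_S\in[0,1)$ solve

$$(1-\gamma_S)^{n_S-1}\{1+(n_S-1)\gamma_S\}=(n_S/n)^{2(n_S-1)/d}. \tag{1}$$

Put $\gamma_S=1$ if $n_S=1$, and define

$$\Psi(\rho)=d\sum_{S\in\rho}\max(1,\,n_S\gamma_S). \tag{2}$$

Our main result, Theorem 9, says that the minimax risk over means with the block sizes of $\rho$ differs from $\Psi(\rho)$ by at most $\epsilon\Psi(\rho)+C_\epsilon n$. One estimator attains this bound for all partitions at once. So the risk separates over the blocks, with no assumption on the distances between them.

Formula (2) has two phases. A block with $n_S\ln(n/n_S)\le\frac12(1-\ln2)d$ contributes exactly $d$, as if its members were known. The contribution exceeds $d$ only when $n_S\gamma_S>1$. The remainder $C_\epsilon n$ is negligible when $\Psi/n\to\infty$, which requires $d\to\infty$. The estimator comes from a minimax theorem, and we make no claim about computing it.

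For at most $k$ distinct means, the order of the minimax risk is known to be $\min\{nd,\,kd+n\ln(ek)\}$; see Klopp, Lu, Tsybakov and Zhou (2019). The method of Leung and Barron (2006) gives the upper bound $\sum_S\{d+4n_S\ln(n/n_S)\}+O(n)$. Exact asymptotic risks are classical for sparse means (Donoho, Johnstone, Hoch and Stern, 1992), but we know of no published counterpart for clustered means.

Related work concerns recovery of the partition. For normal priors on the cluster means, see Lesieur et al. (2016) and Banks et al. (2018). For separated means, see Even, Giraud and Verzelen (2024). When $n_S=2$, equation (1) is asymptotically the threshold for aligning two Gaussian databases (Dai, Cullina and Kiyavash, 2019). The main difficulty here is that the upper bound must hold for every arrangement of the means.

Section 2 explains (1) through product partition models, and Section 3 collects facts about Bayes risks. Section 4 treats blocks of nearly equal sizes. In Section 5 we prove the main theorem, allowing also for means that are only approximately equal. In Section 6 we find the minimax risk for at most $k$ distinct means as $k\to\infty$.

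## 2 Product partition models and the cost of a block

A product partition model (Hartigan, 1990) gives $\rho$ a probability proportional to $\prod_{S\in\rho}c(S)$. If $c(S)$ depends only on $n_S$, then $\rho$ is uniform given its block sizes. Crowley takes the common means $\mu^S$ to be independent and normal, with a variance depending on $n_S$. Our lower bounds use priors of this kind.

Suppose there are $k$ blocks of size $j\ge2$ and $\mu^S\sim N(0,\tau^2I_d)$. Observations in a block have correlation $\gamma=\tau^2/(1+\tau^2)$. Their Kullback–Leibler divergence from independence is $\frac d2(j-1)F_j(\gamma)$, where

$$F_j(\gamma)=-\ln(1-\gamma)-\frac{\ln\{1+(j-1)\gamma\}}{j-1}. \tag{3}$$

The entropy of the partition is about $(j-1)\ln k$ per block. Equation (1) makes these two quantities equal.

The function $F_j$ is convex and increases from $0$ to $\infty$ on $[0,1)$. For $h\ge0$, let $\gamma(j,h)$ solve $F_j(\gamma)=h$. Put

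$$r(j,h)=\max\{1,\,j\gamma(j,h)\},\qquad r(1,h)=1.$$

Then $\Psi(\rho)=d\sum_S r(n_S,h_S)$, where $h_S=(2/d)\ln(n/n_S)$.

**Lemma 1**

*(a) $F_j(\gamma)$ is nondecreasing in $j$, and $1-e^{-h}\le\gamma(j,h)\le(1-e^{-h})^{1/2}$.*

*(b) $r(j,h)$ is nondecreasing in $j$ and in $h$. The ratio $r(j,h)/j$ is nonincreasing in $j$. The ratios $\gamma(j,h)/h$ and $r(j,h)/h$ are nonincreasing in $h$.*

*(c) If $\gamma=\gamma(j,h)$ and $x=j\gamma$, then $(1-\gamma)^2jh\le x-\ln(1+x)\le jh$. For all $j\ge1$,*

$$\frac{jh}{1+h}\le j(1-e^{-h})\le r(j,h)\le\min(j,\,1+2jh).$$

*(d) If $\gamma=\tau^2/(1+\tau^2)$ and $\gamma_t=\tau^2/(1+t\tau^2)$, then for $p\ge2$,*

$$\int_0^1\Big(\gamma_t-\frac{\tau^2}{1+pt\tau^2}\Big)\,dt=\frac{p-1}{p}F_p(\gamma). \tag{4}$$

**Proof** Part (a) holds because $a^{-1}\ln(1+a\gamma)$ decreases to $0$ as $a$ increases. Next,

$$F_j'(y)=\frac{jy}{(1-y)\{1+(j-1)y\}},\qquad \frac{d}{dx}F_j(x/j)=\frac{x}{(j-x)(1+x-x/j)}.$$

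The second expression decreases in $j$, so $j\gamma(j,h)$ increases in $j$. Together with (a) and the concavity of $\gamma(j,\cdot)$, this gives (b).

The denominator of $F_j'(y)$ lies between $(1-y)^2(1+jy)$ and $1+jy$. Integrating gives the first statement in (c). The second follows from (a) and $x-\ln(1+x)\ge(x-1)/2$. Part (d) is a direct integration. □

## 3 Bayes risks for clustered parameters

For a list $\mathbf n$ of block sizes with sum $n$, let $\Theta(\mathbf n)$ be the set of $M$ for which $\rho(M)$ has these sizes. Let

$$R(\mathbf n)=\inf_{\hat M}\sup_{M\in\Theta(\mathbf n)}E_M\|\hat M-M\|^2.$$

We use the following standard form of the minimax theorem.

**Lemma 2** *Let $b$ be a real function on a set $\Theta$ of matrices. If every finitely supported prior on $\Theta$ has Bayes risk at most $Eb(M)$, then some estimator has risk at most $b(M)$ at every $M\in\Theta$.*

**Proof** Fix $M_0\in\Theta$. For $a>0$ and a finite subset containing $M_0$, consider the estimators with risk at most $b+a$ on that subset. They form a nonempty set, by the separating hyperplane theorem. This set is convex and bounded in $L^2(P_{M_0})$, and it is closed by Fatou's lemma. Hence it is weakly compact. These sets have the finite intersection property, so they have a common element. □

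Every prior below is finitely supported or is a finite mixture of possibly singular normal distributions. Let $X_t=M+B_t/t$, where $B$ is an independent standard Brownian motion in $\mathbb R^{n\times d}$. Then $X_1=X$, and for $t<1$, $X_t$ is $X$ plus independent noise.

A *hint* is a random variable $\alpha$ with finitely many values such that $(M,\alpha)$ is independent of $B$. Given a hint, put

$$\hat M=E(M\mid\alpha,X_t),\qquad m_t(\alpha)=E\|\hat M-M\|^2,$$

and let $V=V_t$ be the $n\times n$ matrix with entries

$$V_{il}=E\big(\langle\mu_i-\hat\mu_i,\ \mu_l-\hat\mu_l\rangle\mid\alpha,X_t\big).$$

We write $m_t$ when there is no hint. By rescaling $M$, we have $tm_t\le R(\mathbf n)$ for every prior on $\Theta(\mathbf n)$. By Lemma 2, $R(\mathbf n)$ is the supremum of $tm_t$ over finitely supported priors.

Let $H$ denote entropy and $I$ mutual information. Guo, Shamai and Verdú (2005) showed that

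$$I(M;X_t\mid\alpha)=\frac12\int_0^t m_u(\alpha)\,du. \tag{5}$$

Suppose $(\alpha,\beta)$ is also a hint and $0\le a<b$. Subtracting the two versions of (5) gives

$$\int_a^b\{m_t(\alpha)-m_t(\alpha,\beta)\}\,dt=2H(\beta\mid\alpha,X_a)-2H(\beta\mid\alpha,X_b), \tag{6}$$

where $X_0$ carries no information. Since Bayes risks are nonincreasing in $t$,

$$m_b(\alpha)\le m_a(\alpha,\beta)+\frac{2H(\beta\mid\alpha,X_a)}{b-a}. \tag{7}$$

If $\Sigma$ is the $nd\times nd$ posterior covariance matrix, then $\frac{d}{dt}E\Sigma=-E\Sigma^2$ (Payaró and Palomar, 2009). Apply this conditionally on $\alpha$ and use the Cauchy–Schwarz inequality. For a set $A$ of objects determined by $\alpha$, we get

$$-\frac{d}{dt}E\sum_{i\in A}V_{ii}\ \ge\ \frac1d\,E\sum_{i\in A}\sum_{l=1}^nV_{il}^2. \tag{8}$$

The derivative of $\hat M$ with respect to $X_t$ is $t\Sigma$. So for any bounded $n\times n$ matrix $Q$ that is a function of $(M,\alpha)$, Gaussian integration by parts gives

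$$E\langle\hat M-M,\,Q(X_t-M)\rangle=E\langle\hat M,\,Q(X_t-M)\rangle=E\langle Q,V\rangle. \tag{9}$$

Throughout, $C_\epsilon$ denotes a constant that depends only on $\epsilon$. If $\mathbf n$ has $k$ entries, then

$$kd\le R(\mathbf n)\le\min\{nd,\ (1+\epsilon)kd+C_\epsilon n\ln k\}. \tag{10}$$

The lower bound is the minimax risk for a known partition. The last bound is (7) with $\beta=\rho(M)$, $a=1/(1+\epsilon)$ and $b=1$.

If $\mathbf n$ is divided into sublists, then $R(\mathbf n)$ is at least the sum of their minimax risks. To see this, put independent finitely supported priors on fixed disjoint sets of objects, translated so that the means in different sets are distinct.

In the next two lemmas, $M$ has at most $k$ distinct rows and $\Lambda=kd+n\ln k$.

**Lemma 3** *For any hint, $E\exp(t\|\hat M-M\|^2/64)\le e^\Lambda$. In particular, $m_t(\alpha)\le64\Lambda/t$.*

**Proof** By rescaling, take $t=1$. Let $\tilde M$ be the least squares estimate among matrices with at most $k$ distinct rows. Then $\|\tilde M-M\|^2\le2\langle X-M,\tilde M-M\rangle$. Given $M$, the difference $\tilde M-M$ lies in one of $k^n$ subspaces of dimension at most $2kd$. Hence

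$$E\exp(\|\tilde M-M\|^2/16)\le k^nE\exp(\chi^2_{2kd}/4)\le e^\Lambda.$$

By Jensen's inequality, the same bound holds for $\tilde M-\hat M=E(\tilde M-M\mid\alpha,X)$. The result follows by convexity. □

We will build variables that depend on the noise, and so are not hints. The next lemma lets us replace them by hints. It is in the spirit of the entropy continuity bounds of Polyanskiy and Wu (2016).

**Lemma 4** *Let $\beta$ have finitely many values and any joint distribution with $(M,X)$. Let $X'$ be $M$ plus new standard normal noise, independent of $(M,X,\beta)$. Then for $0<a\le1/10$,*

$$H(\beta\mid X')\le H(\beta\mid X)+\frac2aH(\beta\mid M)+80a\Lambda.$$

**Proof** Let $p_\beta$ and $q_\beta$ be the conditional densities of $X$ and $X'$ given $\beta$. Put $f(x)=\ln q_\beta(x)+\frac12\|x-M\|^2$. Since $(M,X)$ and $(M,X')$ have the same law,

$$H(\beta\mid X')-H(\beta\mid X)=E\ln\frac{p_\beta(X)}{q_\beta(X)}+Ef(X)-Ef(X').$$

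The divergence of the law of $(M,\beta,X)$ from that of $(M,\beta,X')$ is $I(\beta;X\mid M)\le H(\beta\mid M)$. This bounds the first term on the right.

For the other terms, put $\bar f=f-E\{f(X')\mid M,\beta\}$. The variational formula for divergence gives

$$aE\bar f(X)\le H(\beta\mid M)+\ln Ee^{a\bar f(X')}.$$

For a standard normal vector $Z$, the Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{g(Z)-Eg(Z)}\le E\exp(\pi^2\|\nabla g(Z)\|^2/8)$. Here $\nabla f(X')=E(M\mid\beta,X')-M$, and $\beta$ is a hint for the data $X'$. Apply the inequality conditionally on $(M,\beta)$. Since $8\pi^2a^2\le1$, Lemma 3 and Jensen's inequality give $\ln Ee^{a\bar f(X')}\le8\pi^2a^2\Lambda$. □

## 4 Minimax risk when the blocks have nearly equal sizes

We first treat partitions whose blocks all have about the same size.

**Theorem 5** *For every $\epsilon>0$ there are $\eta>0$ and $C$ with the following property. Suppose $\mathbf n$ has $k$ entries, the largest equal to $j$ and the smallest at least $e^{-\eta}j$. Let $h=(2/d)\ln k$. Then*

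$$|R(\mathbf n)-kd\,r(j,h)|\le\epsilon\,kd\,r(j,h)+Cn.$$

Under a general prior, the data may reveal some of the equalities and hide others. We will break the blocks into pieces that the data nearly determine, in such a way that the links between pieces remain hidden. If a block has many pieces, learning these links improves the estimates by an amount that grows with the Bayes risk. By (6), the total improvement is limited by the entropy of the links. This gives the upper bound, and the same pieces give the lower bound.

Lemmas 6–8 concern sequences of problems in which

$$k\to\infty,\qquad j\ge2,\qquad \min_S n_S/j\to1,\qquad h=O(1),\qquad 1/(jh)=O(1). \tag{11}$$

Then $n\sim kj$ and $d\to\infty$. By Lemma 1, $\gamma(j,h)$ has the order of $h$ and stays away from $1$. The quantities $\Lambda$, $n\ln k$, $nd\,\gamma(j,h)$ and $kd\,r(j,h)$ therefore all have the same order. We write $\rho=\rho(M)$ for the random partition.

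The construction in the next lemma is related to the pinning argument of Montanari (2008) and the decomposition into dense distributions of Göös et al. (2016). As in Crowley's variance calculation, the quantity to control is the overlap of two partitions.

**Lemma 6** *Assume (11), and take any sequence of priors on $\Theta(\mathbf n)$. There is a hint $\sigma$, a partition refining $\rho$, with the following properties. Its sets are called pieces.*

*(a) $H(\sigma\mid\rho)+H(\sigma\mid X)=o(\Lambda)$.*

*(b) Let $\alpha=(\sigma,\beta)$ be a hint with $H(\beta)=O(n)$, and define $V_t$ using $\alpha$. Let $Q_t$ be a function of $(\rho,\alpha,t)$ with entries in $[0,1/j]$. Suppose its $(i,l)$ entry is zero unless $i$ and $l$ lie in the same block and in different pieces. Then for each fixed $t_0>0$,*

$$\int_{t_0}^1|E\langle Q_t,V_t\rangle|\,dt=o(\Lambda).$$

**Proof** Let $J=\lceil\ln k\rceil$. Call a refinement of $\rho$ *allowed* if each piece is a single object or has at least $j/J$ objects. A block holds at most $J$ pieces of the second kind, so $\rho$ has at most $(J+1)^n$ allowed refinements.

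Let $p_i$ be the size of the piece containing $i$. Among all hints $\sigma$ that are allowed refinements of $\rho$, choose one that comes within $1$ of the infimum of

$$H(\sigma\mid X)-\frac{(\ln k)^{3/4}}{j}E\sum_{i}p_i. \tag{12}$$

Comparison with the partition into single objects gives $H(\sigma\mid X)\le1+n(\ln k)^{3/4}$. Also $H(\sigma\mid\rho)\le n\ln(J+1)$. This proves (a).

Fix $t\le1$. Using independent randomization, draw $\rho^*$ from the conditional distribution of $\rho$ given $(\alpha,X_t)$. Then $\sigma$ refines $\rho^*$ as well. So each cell $S\cap S^*$, with $S\in\rho$ and $S^*\in\rho^*$, is a union of pieces. Let $c_i$ be the size of the cell containing $i$.

Form $\sigma^*$ by keeping the cells of size at least $j/J$ and breaking the others into single objects. It is an allowed refinement of both $\rho$ and $\rho^*$, and its piece sizes satisfy $p_i^*\ge c_i-j/J$. Since $\rho$ and $\rho^*$ are independent given $(\alpha,X)$,

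$$I(\sigma^*;\rho^*\mid\alpha,X)\le I(\sigma^*;\rho^*\mid\rho,\alpha,X)\le H(\sigma^*\mid\rho).$$

Therefore

$$H(\sigma^*\mid X)\le H(\alpha\mid X)+H(\sigma^*\mid\rho^*)+H(\sigma^*\mid\rho)\le H(\sigma\mid X)+O(n\ln J).$$

Lemma 4 with $a=(\ln k)^{-1/2}$ now gives

$$H(\sigma^*\mid X')\le H(\sigma\mid X)+O\big(n(\ln k)^{1/2}\ln J\big).$$

For the data $X'$, the partition $\sigma^*$ is a hint, so it is a competitor in (12). It follows that $E\sum_i(p_i^*-p_i)\le o(nj)$. Hence, uniformly in $t\le1$,

$$E\sum_i(c_i-p_i)=o(nj). \tag{13}$$

Let $\bar Q_t=E(Q_t\mid\alpha,X_t)$, and let $Q_t^*$ be $Q_t$ evaluated at $\rho^*$. By (13),

$$E\|\bar Q_t\|^2=E\langle Q_t,Q_t^*\rangle\le j^{-2}E\sum_i(c_i-p_i)=o(k).$$

By (8) and Lemma 3, $\int_{t_0}^1E\|V_t\|^2dt\le64d\Lambda/t_0$. Since $E\langle Q_t,V_t\rangle=E\langle\bar Q_t,V_t\rangle$, the Cauchy–Schwarz inequality bounds the integral in (b) by $o(\sqrt{kd\Lambda})=o(\Lambda)$. □

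**Lemma 7** *Under (11), $R(\mathbf n)\le(1+o(1))\,kd\,r(j,h)$.*

**Proof** Take any sequence of finitely supported priors, and fix $0<\epsilon<1$. Let $\gamma=\gamma(j,h)$, and define $\tau^2$ and $\gamma_t$ as in Lemma 1(d). Note that $\tau^2$ is bounded.

Let $\sigma$ be given by Lemma 6, and suppose block $S$ has $q_S+1$ pieces. We say that $S$ has type $0$ if $q_S<\epsilon j$. Otherwise its type is the number $q$ of the form $\epsilon j(1+\epsilon)^b$, $b=0,1,\ldots$, for which $q\le q_S<(1+\epsilon)q$. The number of types is bounded. Let $\beta$ record the type of each object's block, and put $\alpha=(\sigma,\beta)$.

Let $A$ be the set of objects of one type, and $\rho_A$ the restriction of $\rho$ to $A$. Given $\alpha$, we can describe $\rho_A$ by marking one piece in each block and assigning each remaining piece to a marked one. Hence

$$H(\rho_A\mid\alpha)\le n\ln2+(\ln k)\,E\sum_{S\subset A}q_S. \tag{14}$$

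Consider a type $q>0$ with $N=E|A|>0$. Then $\epsilon j\le q\le j-1$. Put $e_t=E\sum_{i\in A}V_{ii}$. We will show that

$$e_1\le\frac{1+\epsilon}{1-\epsilon}\,Nd\gamma+o(\Lambda). \tag{15}$$

We may suppose that $e_1=\kappa Nd\gamma$ with $\kappa\ge1$. By (8), $-e_t'\ge e_t^2/(Nd)$, so $Nd/e_t-t$ is nondecreasing. This is the comparison used by Guo, Wu, Shamai and Verdú (2011). For $t\le1$ it gives

$$\frac{Nd}{e_t}\le\frac1{\kappa\gamma}-(1-t)\le\frac1{\kappa\gamma_t},\qquad\text{that is,}\qquad e_t\ge\kappa Nd\gamma_t.$$

For $i\in A$, let row $i$ of $Q$ average over the objects that are in the block of $i$ but not in its piece. There are at least $q$ such objects. Let the other rows be zero. The entries of $Q$ are at most $1/(\epsilon j)$, and $\|Q\|^2\le|A|/q$.

If $\rho_A$ is known, we can replace $\hat\mu_i$, for $i\in A$, by

$$(1-w_t)\hat\mu_i+w_t(QX_t)_i,\qquad w_t=\frac{qt\tau^2}{1+jt\tau^2}.$$

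Since $(QM)_i=\mu_i$, equation (9) shows that the new risk on $A$ is at most

$$(1-w_t)^2e_t+\frac{w_t^2Nd}{qt}+|E\langle Q,V_t\rangle|.$$

The inequality $q+1\le j$ gives $w_t\{\gamma_t+1/(qt)\}\le\gamma_t$. Using $e_t\ge\kappa Nd\gamma_t$ and $\kappa\ge1$, we obtain

$$m_t(\alpha)-m_t(\alpha,\rho_A)\ge\kappa Nd\,w_t\gamma_t-|E\langle Q,V_t\rangle|. \tag{16}$$

By (4),

$$\int_0^1w_t\gamma_t\,dt=\frac{q}{j-1}\int_0^1\Big(\gamma_t-\frac{\tau^2}{1+jt\tau^2}\Big)dt=\frac{qh}{j}.$$

The function $w_t$ is increasing and $\gamma\le\gamma_t\le(1+\tau^2)\gamma$. So $[0,t_0]$ carries at most a fraction $(1+\tau^2)t_0$ of this integral. Fix $t_0>0$ that makes this fraction at most $\epsilon$.

Integrate (16) over $[t_0,1]$. Bound the left side by (6) and (14), and apply Lemma 6(b) to $\epsilon Q$. Since $dh=2\ln k$, we get

$$(1-\epsilon)\kappa N\,\frac{2q\ln k}{j}\le(1+\epsilon)N\,\frac{2q\ln k}{j}+o(\Lambda).$$

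As $q/j\ge\epsilon$, this gives $(1-\epsilon)\kappa N\le(1+\epsilon)N+o(n)$, which proves (15).

Finally, let $\rho_0$ consist of the blocks of type $0$. If $\rho_0$ is known, block averages have risk $d$ on each of these blocks. Adding (15) over the other types,

$$m_1(\alpha,\rho_0)\le\frac{1+\epsilon}{1-\epsilon}\,kd\,r(j,h)+o(\Lambda).$$

By Lemma 6(a) and (14), $H(\alpha,\rho_0\mid X)\le\epsilon n\ln k+o(\Lambda)$. Thus (7) gives

$$m_{1+\sqrt\epsilon}\le\frac{1+\epsilon}{1-\epsilon}\,kd\,r(j,h)+2\sqrt\epsilon\,n\ln k+o(\Lambda).$$

The supremum of the left side over the priors is $R(\mathbf n)/(1+\sqrt\epsilon)$. Let $\epsilon\to0$. □

**Lemma 8** *Under (11), $R(\mathbf n)\ge(1-o(1))\,kd\,r(j,h)$.*

**Proof** By (10), it suffices to show that $R(\mathbf n)\ge(1-o(1))\,nd\,\gamma(j,h)$.

Assign labels $z_1,\ldots,z_n\in\{1,\ldots,k\}$ uniformly at random, subject to the counts $\mathbf n=(n_1,\ldots,n_k)$. Let $\mu_i=\mu^{z_i}$, where $\boldsymbol\mu=(\mu^1,\ldots,\mu^k)$ has independent $N(0,\tau^2I_d)$ entries. The labels can also be generated independently, with probabilities $n_a/n\le2/k$, and then conditioned on their counts. The conditioning event has probability at least $n!/n^n\ge e^{-n}$.

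Fix $0<\epsilon<1$. We will choose $\gamma=\tau^2/(1+\tau^2)\ge(1-\epsilon-o(1))\gamma(j,h)$ so that

$$\int_0^1(nd\gamma_t-m_t)\,dt=o(\Lambda). \tag{17}$$

The integrand is nonnegative, because $nd\gamma_t$ is the risk of the best multiple of $X_t$. So (17) gives a $t\in[1-\epsilon,1]$ with $m_t\ge nd\gamma-o(\Lambda)$. The lemma then follows from $R(\mathbf n)\ge tm_t$. By passing to subsequences, we need only consider two cases.

*Case 1: $jh$ is bounded.* Take $\gamma=\gamma(j,(1-\epsilon)h)$, which is large enough by Lemma 1(b). Then $j\tau^2=O(1)$ and $E\|M\|^2=nd\tau^2=O(\Lambda)$. Use the hint $\sigma$ of Lemma 6, with piece sizes $p_i$. We first show that

$$\int_0^1\Big|m_t(\sigma)-d\,E\sum_i\frac{\tau^2}{1+p_it\tau^2}\Big|\,dt=o(\Lambda). \tag{18}$$

Let $G_{il}=1$ if $i$ and $l$ share a block, and $G_{il}=0$ otherwise. Let $D$ be diagonal with $D_{ii}=1/(1+p_it\tau^2)$. The matrix $\nu=E(M\mid\rho,X_t)$ satisfies $(I+t\tau^2G)\nu=t\tau^2GX_t$. Define

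$$\delta_t=E\langle D\hat M,\ (I+t\tau^2G)(M-\nu)\rangle=E\langle D\hat M,\ M-t\tau^2G(X_t-M)\rangle.$$

In the first expression we may replace $M$ by $E(M\mid\rho,\sigma,X_t)$. Hence

$$|\delta_t|\le(1+j\tau^2)(nd\tau^2)^{1/2}\{m_t(\rho)-m_t(\rho,\sigma)\}^{1/2}.$$

By (6) and Lemma 6(a), $\int_0^1|\delta_t|\,dt=o(\Lambda)$.

We evaluate the second expression by (9). Let $Q_t$ consist of the entries of $DG/j$ that join different pieces. Since $V_{il}=V_{ii}$ within a piece,

$$\begin{aligned}\delta_t&=E\sum_iD_{ii}(\|\mu_i\|^2-V_{ii})-t\tau^2E\sum_iD_{ii}p_iV_{ii}-jt\tau^2E\langle Q_t,V_t\rangle\\&=E\sum_iD_{ii}\|\mu_i\|^2-m_t(\sigma)-jt\tau^2E\langle Q_t,V_t\rangle.\end{aligned}$$

Replacing $\|\mu_i\|^2$ by $d\tau^2$ costs at most $n\tau^2\sqrt{2d}=o(\Lambda)$. Lemma 6(b) now gives (18) with the integral restricted to $[t_0,1]$. The rest of the integral is at most $t_0nd\tau^2$, and $t_0$ is arbitrary. This proves (18).

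Let $|\sigma|$ be the number of pieces, and put $L=E(n-|\sigma|)=E\sum_i(p_i-1)/p_i$. For $2\le p\le j$, Lemma 1(a) gives $F_p(\gamma)\le(1-\epsilon)h$. By (6), (18) and (4),

$$2I(\sigma;X)\le\int_0^1\{nd\gamma_t-m_t(\sigma)\}\,dt\le2(1-\epsilon)L\ln k+o(\Lambda). \tag{19}$$

On the other hand, a fixed partition with $b$ pieces refines $\rho$ with probability at most $e^n(2/k)^{n-b}$. So $H(\sigma)\ge L\ln k-O(n)$, and Lemma 6(a) gives $I(\sigma;X)\ge L\ln k-o(\Lambda)$. Comparison with (19) shows that $L=o(n)$. Since $m_t\ge m_t(\sigma)$, (17) follows from (19).

*Case 2: $jh\to\infty$.* By (3), $\gamma(j,h)\sim1-e^{-h}$. Take $\gamma=1-e^{-h}$. We use the familiar random coding argument; compare Merhav, Guo and Shamai (2010).

Let $\ell_a$ be the likelihood ratio of $N(\mu^a,I_d)$ to $N(0,(1+\tau^2)I_d)$ at $X_1$. Then $\ln\ell_{z_1}$ has mean $\frac d2\ln(1+\tau^2)=\ln k$ and variance $d\gamma\le2\ln k$. Applying Jensen's inequality to the means $\mu^a$ with $a\ne z_1$,

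$$\begin{aligned}I(z_1;X_1\mid\boldsymbol\mu)&=E\ln\ell_{z_1}-E\ln\sum_a\frac{n_a}{n}\ell_a\\&\ge\ln k-E\ln(1+2\ell_{z_1}/k)\ \ge\ \ln k-\ln3-\sqrt{2\ln k}.\end{aligned}$$

Since $H(z_1,\ldots,z_n)\ge nH(z_1)-n$,

$$I(M;X)\ge I(z_1,\ldots,z_n;X\mid\boldsymbol\mu)\ge nI(z_1;X_1\mid\boldsymbol\mu)-n\ge n\ln k-o(\Lambda).$$

Also $\int_0^1nd\gamma_t\,dt=2n\ln k$. So (17) follows from (5). □

**Proof of Theorem 5** Suppose the statement fails for some $\epsilon$. Then there is a sequence of counterexamples with $\eta\to0$ and $C\to\infty$. Both $R(\mathbf n)$ and $kd\,r(j,h)$ are at most $kjd\sim nd$, so $d\to\infty$. They are equal when $j=1$, so $j\ge2$. By (10) and Lemma 1(c),

$$|R(\mathbf n)-kd\,r(j,h)|\le\tfrac12\epsilon kd+C_\epsilon n\ln k.$$

Along the counterexamples, therefore, $k\to\infty$ and $jh$ stays away from $0$. If $h$ is bounded along a subsequence, Lemmas 7 and 8 give a contradiction.

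Otherwise $h\to\infty$ and $kd\,r(j,h)\sim nd$. Fix $a>0$ and put $k'=\lceil e^{ad/2}\rceil$. Divide $\mathbf n$ into sublists, each with between $k'$ and $2k'$ entries. Any sequence of such sublists satisfies (11). Applying Lemma 8 and adding gives

$$R(\mathbf n)\ge(1-o(1))(1-e^{-a})\,nd.$$

As $a$ is arbitrary, $R(\mathbf n)\sim nd$. This is again a contradiction. □

## 5 Separation of the risk when the blocks have arbitrary sizes

We now remove all conditions on the sizes. Let

$$W_\rho(M)=\sum_{S\in\rho}\sum_{i\in S}\|\mu_i-\bar\mu_S\|^2,$$

where $\bar\mu_S$ is the average of the means in $S$. This is zero when $\rho=\rho(M)$.

**Theorem 9** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that the following hold for all $n$ and $d$.*

*(a) There is an estimator $\hat M$, depending only on $n$, $d$ and $\epsilon$, such that for every $M\in\mathbb R^{n\times d}$,*

$$E_M\|\hat M-M\|^2\le\min_\rho\big\{(1+\epsilon)\Psi(\rho)+C_\epsilon W_\rho(M)\big\}+C_\epsilon n.$$

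*(b) If $\rho$ has block sizes $\mathbf n$, then $R(\mathbf n)\ge(1-\epsilon)\Psi(\rho)-C_\epsilon n$.*

*In particular, $R(\mathbf n)\sim\Psi(\rho)$ along every sequence with $\Psi(\rho)/n\to\infty$.*

Along such sequences nothing is lost, to first order, by not knowing the number of blocks or their sizes. The upper bound is also unchanged if the means within blocks are only approximately equal, provided $W_\rho(M)=o(\Psi(\rho))$.

**Proof** It suffices to take $\epsilon$ small and to prove the statements with factors $1\pm O(\epsilon)$, where the implied constants are absolute. Take $\eta\le\epsilon$ from Theorem 5.

Put block $S$ in class $l=\lfloor\eta^{-1}\ln(n/n_S)\rfloor$. Suppose class $l$ has $k_l$ blocks and $N_l$ objects. Let $R_l$ be the minimax risk for its list of sizes, and $\Psi_l$ its contribution to $\Psi(\rho)$. We claim that

$$\sum_l|R_l-\Psi_l|\le O(\epsilon)\Psi(\rho)+C_\epsilon n. \tag{20}$$

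Call the class regular if $l\ge1/\epsilon$ and $N_l\ge ne^{-\epsilon\eta l}$. In a regular class, both $\ln k_l$ and $\ln(n/n_S)$ lie between $(1-\epsilon)\eta l$ and $(1+\epsilon)\eta l$. Theorem 5 and Lemma 1(b) then give $|R_l-\Psi_l|\le O(\epsilon)\Psi_l+C_\epsilon N_l$.

In any nonempty class, $\ln k_l$ and $\ln(n/n_S)$ are at most $\eta(l+1)$. So (10) and Lemma 1(c) give $|R_l-\Psi_l|\le\epsilon\Psi_l+C_\epsilon N_l(l+1)$. Over the classes that are not regular, $\sum_l N_l(l+1)\le C_\epsilon n$. This proves (20). Part (b) follows, because $R(\mathbf n)\ge\sum_lR_l$.

For (a), we first show that every finitely supported prior satisfies

$$m_1\le(1+O(\epsilon))\,E\Psi(\rho(M))+C_\epsilon n. \tag{21}$$

Let $l^*=\lceil d\ln(1/\epsilon)/(2\eta)\rceil$. For each object $i$, let $l_i$ be the minimum of $l^*$ and the class of its block. Let the hint $\alpha$ consist of $l_1,\ldots,l_n$ and the list of block sizes.

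Given $\alpha$, use a minimax estimator in each class $l<l^*$, and use the observations themselves elsewhere. For $l\ge l^*$ we have $h_S\ge\ln(1/\epsilon)$, so $N_ld\le\Psi_l/(1-\epsilon)$. By (20) and rescaling,

$$m_{1-\epsilon}(\alpha)\le(1+O(\epsilon))\,E\Psi+C_\epsilon n.$$

There are at most $2^n$ lists of sizes. Coding each $l_i$ with a geometric distribution gives $H(\alpha)\le\theta E\sum_il_i+C_\theta n$ for any $\theta>0$. The bound $r(j,h)\ge jh/(1+h)$ gives $\sum_il_i\le n+C_\epsilon\Psi$. So we can choose $\theta$, depending only on $\epsilon$, such that

$$H(\alpha)\le\epsilon^2E\Psi+C_\epsilon n.$$

Now (7), with $a=1-\epsilon$ and $b=1$, proves (21).

Next take a finitely supported prior and let $\rho$ be any partition-valued function of $M$. Let $M^0$ be obtained from $M$ by averaging within the blocks of $\rho$. Put

$$M^u=M^0+u(M-M^0)\quad(0\le u\le1),\qquad b=EW_\rho(M)=E\|M-M^0\|^2.$$

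Write $m_t^u$ and $I_t^u$ for the Bayes risk and the mutual information in the problem with mean $M^u$ and precision $t$.

We need a rough bound on $m_t^u$. Let $\beta$ consist of the blocks of $\rho$ with $h_S\le1$. Describing their union, their sizes and then their members gives

$$H(\beta)\le2n+E\sum_{S:\,h_S\le1}n_S\ln(n/n_S)\le2n+E\Psi(\rho).$$

Using block averages on these blocks and the observations elsewhere gives $m^u_{1/2}(\beta)\le4E\Psi(\rho)+b$. By (7), applied to the prior of $\sqrt t\,M^u$,

$$t\,m_t^u\le T:=8E\Psi(\rho)+8n+b\qquad(0<t\le1).$$

Up to a constant, $I_t^u$ is the differential entropy of $\sqrt t\,M^u$ plus standard normal noise. Differentiating this finite normal mixture in $u$ gives

$$\frac{\partial}{\partial u}I_t^u=tE\langle M-M^0,\ M^u-\hat M^u\rangle,$$

where $\hat M^u$ is the posterior mean. Hence $|I_t^1-I_t^0|\le\sqrt{bT}$ for $t\le1$. By (5),

$$m_1^1\le\frac2\epsilon\,(I_1^1-I^1_{1-\epsilon})\le m^0_{1-\epsilon}+\frac4\epsilon\sqrt{bT}.$$

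By Lemma 1(b), merging blocks does not increase $\Psi$, so $\Psi(\rho(M^0))\le\Psi(\rho)$. Apply (21) to the prior of $\sqrt{1-\epsilon}\,M^0$, and use $4\epsilon^{-1}\sqrt{bT}\le\epsilon T+4\epsilon^{-3}b$. We obtain

$$m_1^1\le E\big\{(1+O(\epsilon))\Psi(\rho)+C_\epsilon W_\rho(M)\big\}+C_\epsilon n.$$

Choose $\rho$, as a function of $M$, to minimize the expression in braces. Lemma 2 then gives (a). □

## 6 Minimax risk when there are at most k distinct means

Let $R(n,k,d)$ be the minimax risk over all $M$ with at most $k$ distinct rows. Put $h=(2/d)\ln k$, $r(j)=r(j,h)$ and $r(0)=0$. Let $\bar r$ be the least concave function on $[0,\infty)$ with $\bar r(j)\ge r(j)$ for $j=0,1,2,\ldots$.

**Theorem 10** *As $k\to\infty$, uniformly in $n\ge k$ and $d\ge1$,*

$$R(n,k,d)\sim kd\,\bar r(n/k).$$

**Proof** Put $s=n/k$. By Lemma 1(c), $s(1-e^{-h})\le\bar r(s)\le s$. By passing to subsequences, we may assume that $d$ is fixed or tends to infinity.

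If $d$ is fixed, then $kd\,\bar r(s)\sim nd$, and $R(n,k,d)\le nd$. By Lemma 2, for any $\epsilon>0$ some finitely supported prior for a single mean has Bayes risk above $(1-\epsilon)d$. Drawing the $\mu_i$ independently from it gives $R(n,k,d)\ge(1-\epsilon)nd$ for large $k$.

If $d\to\infty$, then $n=o(kd\,\bar r(s))$. By Theorem 9, it suffices to maximize $\Psi$ over partitions with at most $k$ blocks.

A block with $n_S\ge s/\ln k$ has $h_S\le(1+o(1))h$. By Lemma 1(c), the smaller blocks contribute $d$ each, plus $O(n)$ in total. So Lemma 1(b) and Jensen's inequality give $\Psi\le(1+o(1))\,kd\,\bar r(s)$.

For the reverse inequality, fix $0<\epsilon<1$. Choose integers $0\le j_1\le s\le j_2$ and $\theta\in[0,1]$ with

$$\theta j_1+(1-\theta)j_2=s,\qquad \theta r(j_1)+(1-\theta)r(j_2)\ge(1-\epsilon)\bar r(s).$$

Let $j_3=\min(j_2,\lceil2s/\epsilon\rceil)$. Take $\lfloor(1-\epsilon)\theta k\rfloor$ blocks of size $j_1$ and $\lfloor(1-\epsilon)(1-\theta)kj_2/j_3\rfloor$ blocks of size $j_3$. Discard empty blocks, and put the remaining objects in one further block.

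For large $k$ there are at most $k$ blocks, and those of sizes $j_1$ and $j_3$ have $h_S\ge(1-o(1))h$. We have $r(j_3)/j_3\ge r(j_2)/j_2$. Rounding reduces $\sum_S r(n_S)$ by at most $r(j_1)+r(j_3)\le(6/\epsilon)\bar r(s)$. Hence $\Psi\ge\{(1-\epsilon)^2-o(1)\}\,kd\,\bar r(s)$. □

Two cases of Theorem 10 have simple forms. If $n/k\to\infty$ and $h$ tends to a finite positive limit, then (3) gives

$$R(n,k,d)\sim nd\,(1-k^{-2/d}).$$

If instead $d/\ln k\to\infty$, let $g(y)\ge0$ solve $g-\ln(1+g)=y$. By Lemma 1(a) and (c), $r(j)\sim\max\{1,g(jh)\}$ uniformly in $j\ge1$. The function $g$ is concave. Its tangent through the point $(0,1)$ touches it at height $g_0\approx3.92$, the positive root of $(1+g_0)\ln(1+g_0)=2g_0$. Therefore, with $y=2n\ln k/(kd)$,

$$R(n,k,d)\sim\begin{cases}kd\,g(y)&\text{if } g(y)\ge g_0,\\[2pt] kd+2(1+1/g_0)\,n\ln k&\text{if } g(y)\le g_0.\end{cases}$$

In the first range, the risk is attained by blocks of nearly equal size. In the second, it is attained by single objects together with blocks of size about $1.16\,d/\ln k$. On these blocks the prior in Lemma 8 is asymptotically Crowley's $N(0,\sigma_0^2I_d/n_S)$ with $\sigma_0^2=g_0$. The same value of the variance ratio arises in a different problem, the calibration of AIC by George and Foster (2000).
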